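\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\thv}{\vec{\theta}}
\newcommand{\hv}{\vec{h}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OC}{\mathcal{O}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Proposition 1}

\title{Suppression of cost differences in barren plateaus\\ from the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a barren plateau, the partial derivatives of a variational cost function have exponentially small variance. Arrasmith, Cerezo, Czarnik, Cincio, and Coles proved that the same is then true of cost differences, the quantities on which gradient-free optimizers rely. Here we derive their result from a single observation: the standard deviation of a cost difference is subadditive in the displacement. The proof consists of the triangle inequality and one limit, with no line integrals, covariances, Fourier series, or integration over unitaries. It covers nonlinear costs and arbitrary displacements. For a circuit with $m$ parameters, it also lowers the factor $m^2$ in the original bound to $m$, which is optimal.
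\end{abstract}

\section{Introduction}

Variational quantum algorithms tune the parameters $\thv$ of a circuit so as to minimize a cost $C(\thv)$ that is estimated from measurements. A central obstacle to scaling them is the barren plateau phenomenon, in which typical gradients are exponentially small in the number of qubits $n$. Its causes include deep random circuits~\cite{mcclean}, global observables~\cite{cerezo}, and noise~\cite{wang}.

One might hope to escape a plateau by comparing cost values at well-separated points. Arrasmith et al.~\cite{source} showed that such comparisons are suppressed as well. If each of the $m$ partial derivatives has variance at most $F(n)$, then the change in cost over a displacement of length $L$ has mean zero and variance at most $m^2L^2F(n)$. Their proof integrates the gradient along a line and estimates the resulting covariances. Later work obtained related concentration bounds from Fourier analysis~\cite{napp} and Weingarten calculus~\cite{miao}.

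In this work, we give a more elementary proof. A uniformly random point stays uniformly random after any fixed step. Hence the typical change in cost over a step does not depend on the steps taken before it, and over several steps these typical changes at most add. Every displacement can be assembled from very short steps along the coordinate axes, and those are exactly the steps that the definition of a barren plateau controls. Appendix~\ref{app:prop} turns this into a complete proof with two displayed formulas.

\section{Theoretical Background}

We first fix the setting, which is that of Ref.~\cite{source}. We then review the existing arguments.

\subsection{Cost function}

The cost has the form
\begin{equation}\label{eq:cost}
C(\thv)=\sum_{x=1}^{S}f_x(\thv,\rho_x)\,,
\end{equation}
where the $\rho_x$ are $n$-qubit input states, the real functions $f_x$ may be nonlinear, and $\thv$ has $m\in\OC(\poly(n))$ components. Each $\theta_\mu$ is the angle of a gate $e^{-i\theta_\mu H_\mu}$ whose generator has two distinct eigenvalues. The action of this gate is periodic in $\theta_\mu$, with some period $T_\mu$, so the parameter space is a torus.

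We make two conventions explicit. First, a random point means a uniformly distributed point of the torus. As in Ref.~\cite{source}, what matters is that
\begin{equation}\label{eq:shift}
\thv+\vec{u}\ \text{ has the same distribution as }\ \thv\,,\quad\text{for every fixed }\vec{u}\in\mathbb{R}^m .
\end{equation}
Second, Ref.~\cite{source} tacitly takes $C$ to be smooth enough to be recovered by integrating its gradient. We ask only that $C$ be Lipschitz, so that its partial derivatives exist almost everywhere. This includes every continuously differentiable cost on the torus, as well as losses with corners such as the absolute error. No other feature of Eq.~\eqref{eq:cost} will be used.

\subsection{Barren Plateaus}

\begin{definition}[Barren Plateau~\cite{source}]\label{def:BP}
The cost $C$ has a barren plateau if there are $b>1$ and $F(n)\in\OC(1/b^n)$ such that, for $\mu=1,\dots,m$,
\begin{equation}
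\E_{\thv}[\partial_\mu C(\thv)]=0\qquad\text{and}\qquad\Var_{\thv}[\partial_\mu C(\thv)]\leq F(n)\,.
\end{equation}
\end{definition}

Let us review how such gradient bounds have been turned into bounds on cost values. In Ref.~\cite{source}, the second moment of a cost difference is written as a double line integral of covariances. This is bounded by the Cauchy--Schwarz inequality, expanded into a fourfold sum over coordinates, and bounded by Cauchy--Schwarz again. Ref.~\cite{gorges} obtains the same estimate, also by integrating the gradient, and adds a converse for linear costs.

The shortest version of this route that we know is the textbook proof of the translation estimate for Sobolev functions~\cite[Prop.~9.3]{brezis}. It applies the chain rule and the fundamental theorem of calculus along a segment, uses H\"older's inequality in the path variable, and exchanges the two integrations. Carried over to the torus, it already yields the constant $mL^2F(n)$.

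Napp~\cite{napp} bounded the variance of the cost by the mean squared norm of its gradient, by differentiating a Fourier series and applying Parseval's theorem. Miao and Barthel~\cite{miao} proved a related bound for linear costs with Haar-random gates, using Riemannian gradients and Weingarten formulas. Both bounds are linear in the number of variable gates. As stated, neither contains the factor $L^2$ that governs short displacements, although the Fourier method can be adapted to supply it.

Our argument rests on two other classical ideas. Moduli of continuity, including their mean-square versions, are subadditive~\cite[Ch.~2]{devore}, and the growth of a subadditive function is limited by its slope at the origin~\cite[Ch.~VII]{hille}. We prove what we need of both directly. Our contribution is the observation that they suffice for the theorem of Ref.~\cite{source}. We do not claim the underlying inequality as new.

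\section{Main Results}

We state the bounds for a fixed displacement and for two independent points, and then explain what they mean for an optimizer.

\subsection{Bounds on cost differences}

The following statement contains Proposition~1 of Ref.~\cite{source}, whose bound is the rightmost member of Eq.~\eqref{eq:main}. It is proved in Appendix~\ref{app:prop}. We write $\|\hv\|_1=\sum_\mu|h_\mu|$.

\begin{proposition}\label{prop:main}
Suppose that $C$ has a barren plateau. Fix a displacement $\hv=L\hat{\vec{\ell}}$, with $L\geq0$ and $\hat{\vec{\ell}}$ a unit vector. For random $\thv_A$, set $\Delta C=C(\thv_A+\hv)-C(\thv_A)$. Then $\E_{\thv_A}[\Delta C]=0$ and
\begin{equation}\label{eq:main}
\Var_{\thv_A}[\Delta C]\leq\|\hv\|_1^2\,F(n)\leq mL^2F(n)\leq m^2L^2F(n)\,.
\end{equation}
For $m,L\in\OC(\poly(n))$, all three bounds are in $\widetilde{\OC}(1/b^n)$.
\end{proposition}

Here $\widetilde{\OC}$ hides polynomial factors in $n$. The condition on $m$ and $L$ is the one used in Ref.~\cite{source}. For angles of period $2\pi$, any two points are joined by a displacement with $L\leq\pi\sqrt{m}$.

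We also recover Corollary~1 of Ref.~\cite{source}, which concerns independent points.

\begin{corollary}\label{cor:main}
Suppose that $C$ has a barren plateau. Let $\thv_A$ and $\thv_B$ be independent random points, and let $\overline{L}$ be their mean distance on the torus. Then $\Delta C=C(\thv_B)-C(\thv_A)$ has mean zero and
\begin{equation}
\Var_{\thv_A,\thv_B}[\Delta C]\leq\min\left\{\tfrac{4}{3}m,\;m^2\right\}\overline{L}^{\,2}F(n)\,.
\end{equation}
\end{corollary}

Note that averaging $m^2L^2F(n)$ over displacements produces $\E[L^2]$, which exceeds $\overline{L}^{\,2}$. Appendix~\ref{app:cor} supplies the short additional step.

\subsection{Implications for gradient-free optimizers}

By Chebyshev's inequality, Proposition~\ref{prop:main} gives, for every $c>0$,
\begin{equation}
P(|\Delta C|\geq c)\leq\frac{\|\hv\|_1^2\,F(n)}{c^2}\,.
\end{equation}
A trial move from a random starting point is therefore exponentially unlikely to change the cost by an inverse-polynomial amount. If the move alters only $s$ parameters, then $\|\hv\|_1^2\leq sL^2$ and the bound does not depend on $m$. For example, $s=1$ for the first trial step of a coordinate line search.

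As in Ref.~\cite{source}, the displacement is chosen independently of $\thv_A$. We refer to Ref.~\cite{saem} for an analysis of whole training runs with finitely many shots.

\section{Analytical Example}

A one-qubit computation shows that the factor $m$ in Eq.~\eqref{eq:main} cannot be lowered. Start from the all-zero state, apply the $m$ rotations $e^{-i\theta_\mu\sigma_Y/2}$ to the first qubit, and measure $\sqrt{2F(n)}\,\sigma_Z$ on that qubit. The cost is
\begin{equation}
C(\thv)=\sqrt{2F(n)}\,\cos(\theta_1+\dots+\theta_m)\,,
\end{equation}
and every partial derivative has mean zero and variance exactly $F(n)$. For $\hv=(L/\sqrt{m})(1,\dots,1)$, the formula for a difference of cosines gives
\begin{equation}
\Var_{\thv_A}[\Delta C]=4F(n)\sin^2\!\left(\frac{\sqrt{m}\,L}{2}\right).
\end{equation}
The ratio of this variance to $\|\hv\|_1^2F(n)=mL^2F(n)$ tends to one as $L\to0$.

\section{Discussion}

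Cost differences are suppressed in a barren plateau because, from a random starting point, a long move has no larger a typical effect than the sum of the typical effects of its short pieces. Arguing with these typical effects directly means that one never needs a formula for $\Delta C$ in terms of the gradient. Correlations between different derivatives, or between different points of a path, then never have to be estimated.

The argument also separates symmetry from calculus. Derivatives enter only in the final limit. Before that limit, it bounds every cost difference by single-parameter finite differences, for any square-integrable cost. This includes discontinuous figures of merit such as a classification error, for which a gradient-free optimizer is a natural choice.

The symmetry in Eq.~\eqref{eq:shift} cannot simply be dropped. An initialization supported on one critical point has vanishing gradients, whatever the landscape looks like elsewhere. Non-uniform initializations therefore need a separate analysis.

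\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:prop}

We repeat the statement before proving it. Below, $\vec{e}_\mu$ is the $\mu$-th coordinate vector and $\rms[X]=\sqrt{\E[X^2]}$ is the usual mean-square norm of a random variable.

\begin{restated}
Suppose that $C$ has a barren plateau. Fix a displacement $\hv=L\hat{\vec{\ell}}$, with $L\geq0$ and $\hat{\vec{\ell}}$ a unit vector. For random $\thv_A$, set $\Delta C=C(\thv_A+\hv)-C(\thv_A)$. Then $\E_{\thv_A}[\Delta C]=0$ and
\[
\Var_{\thv_A}[\Delta C]\leq\|\hv\|_1^2\,F(n)\leq mL^2F(n)\leq m^2L^2F(n)\,.
\]
For $m,L\in\OC(\poly(n))$, all three bounds are in $\widetilde{\OC}(1/b^n)$.
\end{restated}

\begin{proof}
Let $D(\vec{u})=\rms[C(\thv+\vec{u})-C(\thv)]$ for random $\thv$. By Eq.~\eqref{eq:shift} we have $\E[\Delta C]=0$, so $\Var[\Delta C]=D(\hv)^2$. The triangle inequality, followed by Eq.~\eqref{eq:shift}, gives
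\begin{equation}\label{eq:sub}
D(\vec{u}+\vec{v})\leq D(\vec{u})+\rms[C(\thv+\vec{u}+\vec{v})-C(\thv+\vec{u})]=D(\vec{u})+D(\vec{v})\,.
\end{equation}
Split $\hv$ into $N$ equal steps along each axis. By Eq.~\eqref{eq:sub} and Definition~\ref{def:BP},
\begin{equation}
D(\hv)\leq\sum_{\mu=1}^m N\,D\!\left(\frac{h_\mu\vec{e}_\mu}{N}\right)
\;\xrightarrow[N\to\infty]{}\;
\sum_{\mu=1}^m|h_\mu|\,\rms[\partial_\mu C]\leq\|\hv\|_1\sqrt{F(n)}\,.
\end{equation}
The limit holds by bounded convergence: $N[C(\thv+h_\mu\vec{e}_\mu/N)-C(\thv)]$ tends to $h_\mu\partial_\mu C(\thv)$ almost everywhere, and it is uniformly bounded because $C$ is Lipschitz. Squaring and using $\|\hv\|_1^2\leq mL^2$ gives the stated bounds. The last assertion follows from $F(n)\in\OC(1/b^n)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}
Let $\hv$ be the shortest displacement from $\thv_A$ to $\thv_B$ on the torus, and let $L$ be its length. Then $\hv$ is independent of $\thv_A$, and $h_\mu$ is uniform on $[-T_\mu/2,T_\mu/2]$. Applying Proposition~\ref{prop:main} for each value of $\hv$ gives $\E[\Delta C]=0$ and $\Var[\Delta C]\leq F(n)\,\E[\|\hv\|_1^2]$. Since $\rms[h_\mu]=T_\mu/\sqrt{12}$ and $\E[|h_\mu|]=T_\mu/4$, the triangle inequality yields
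\begin{equation}
\rms\big[\|\hv\|_1\big]\leq\sum_{\mu=1}^m\rms[h_\mu]=\frac{2}{\sqrt3}\,\E\big[\|\hv\|_1\big]\leq\frac{2}{\sqrt3}\sqrt{m}\;\overline{L}\,.
\end{equation}
Hence $\Var[\Delta C]\leq\frac43m\overline{L}^{\,2}F(n)$, which is the claim for $m\geq2$.

For $m=1$ we have $\overline{L}=T_1/4$, and only the constant remains to be improved. Wirtinger's inequality~\cite{hlp} states that a $T$-periodic Lipschitz function $g$ satisfies $\Var[g]\leq(T/2\pi)^2\,\E[(g')^2]$ under the uniform distribution. Therefore
\begin{equation}
\Var[\Delta C]=2\,\Var[C]\leq\frac{T_1^2}{2\pi^2}F(n)=\frac{8}{\pi^2}\,\overline{L}^{\,2}F(n)\leq\overline{L}^{\,2}F(n)\,,
\end{equation}
as required.
\end{proof}

\end{document}
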